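\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Dm}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\LARGE\bf Optimal Minimisation of Polyak-\L{}ojasiewicz Functions\\ Using Noisy Zeroth-Order Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimisation of smooth (proximal) Polyak-\L{}ojasiewicz functions from function values with noise level $\sigma\ge0$ is studied in dimension $n$, with condition number $\kappa$ and initial gap $\Delta$. A projected scheme is shown to reach any accuracy $\epsilon$, on any closed convex set, with $\mathcal O(n\kappa\log(\Delta/\epsilon)+n^2\kappa^3\sigma^2/\epsilon^2)$ evaluations. Querying only feasible points multiplies the second term by $\mathcal O(\log^2 n)$. Conversely, every randomised algorithm is shown to need $\Omega(n^2\kappa^3\sigma^2/\epsilon^2)$ evaluations for $C\le\kappa\le e^{c\sqrt n}$, with or without constraints. In this range the minimax complexity is thereby determined up to a universal constant whenever the noise term dominates.
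\end{abstract}

\section{Introduction}
A zeroth-order (ZO) method sees its cost function only through function values. When these values come from an experiment or a simulation, they carry errors. The distance between the points of a difference quotient must then balance bias against noise, and one would like to know how many evaluations are really needed.

The Polyak-\L{}ojasiewicz (PL) inequality \cite{polyak} and its proximal version \cite{karimi} permit global minimisation without convexity. Let $L$ be the gradient Lipschitz constant, $l$ the PL constant, and $\kappa=L/l$. Farzin and Shames \cite{fs} analysed the Gaussian oracle of \cite{ns} under these conditions, with exact values. Their Theorem~1 gives accuracy $\epsilon$ after $\mathcal O(n\kappa\Delta/\epsilon)$ evaluations in the unconstrained case. Their Theorem~2 treats a compact convex set, evaluates the function outside that set, and guarantees only a neighbourhood of the minimum. Unbounded sets are left as an open direction. For exact values, linear rates are available from other schemes \cite{kozak,rando}.

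For noisy values, the closest work is that of Akhavan, Chzhen, Pontil and Tsybakov \cite{acpt}. For fixed $L$ and $\sigma$ and a large number $N$ of evaluations, they obtain the error $\mathcal O(n\kappa^{3/2}/\sqrt N)$ on unconstrained PL problems. They treat constraints only under strong convexity. Their lower bound, which refines that of Shamir \cite{shamir}, is stated for strongly convex functions and has order at most $n\kappa/\sqrt N$. This leaves a factor $\kappa$ between the bounds on the number of evaluations. The PL lower bounds of \cite{yue,masiha} concern gradient oracles and have no factor $n^2$. The ZO lower bounds of \cite{xia} concern stationarity when a sampled function can be evaluated repeatedly.

In this paper we close this gap and extend the optimal rate to constrained problems. Theorem~\ref{th:lower} shows that $\Omega(n^2\kappa^3\sigma^2/\epsilon^2)$ evaluations are necessary, with no logarithmic loss, in dimension as small as $C\log^2\kappa$. Theorem~\ref{th:upper} gives a scheme that attains this order and strengthens both guarantees of \cite{fs}. It converges to the minimum itself, linearly if $\sigma=0$. It allows noise and unbounded sets, and it can be run without leaving the feasible set. Its bound involves neither the shape of that set nor the size of the gradient.

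Several ideas come from earlier work. Chains of hidden directions are used in \cite{carmon,yue}, and nested hidden paths are used in low dimension in \cite{opw}. The cost $n^2$ of learning one direction from noisy values appears in \cite{shamir}. Our construction makes an algorithm pay this cost $\Omega(\kappa)$ times in succession. In the upper bound, orthogonal difference directions follow \cite{kozak}, and sampling from an ellipsoid adapted to the constraints is familiar from bandit optimisation \cite{hazan}. We choose the ellipsoid using the isotropic estimates of \cite{bk,bizeul}, which have also been used for smoothing in convex optimisation \cite[Lemma~54]{cubic}.

Section~\ref{sec:pre} collects the background, and Section~\ref{sec:prob} states the problems. The bounds are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:ex}. Section~\ref{sec:conc} lists what remains open.

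\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B(x,r)$ for the closed ball, $\mathrm{Proj}_\X$ for the Euclidean projection, and $G$ for a standard Gaussian vector. The letters $c,C$ denote positive universal constants that may change between occurrences. Numbered constants are universal and fixed.

\begin{definition}[$C^{1,1}$ Functions]
A differentiable function $f$ on a convex set $\Dm$ is \emph{$L$-smooth} if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\Dm$.
\end{definition}

\begin{definition}[PL and Proximal PL Functions \cite{polyak,karimi}]
Let $f$ be $L$-smooth on a closed convex set $\X$, with $f^\ast=\inf_\X f>-\infty$. It is \emph{proximal PL} with constant $l\in(0,L]$ if, for all $x\in\X$,
\begin{equation}\label{eq:ppl}
-L\min_{z\in\X}\Big\{\ip{\nabla f(x)}{z-x}+\frac L2\|z-x\|^2\Big\}\ge l\,(f(x)-f^\ast).
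\end{equation}
If $x-\nabla f(x)/L\in\X$, the left side equals $\frac12\|\nabla f(x)\|^2$. For $\X=\R^n$, \eqref{eq:ppl} is therefore the \emph{PL inequality}.
\end{definition}

\begin{definition}[Sub-Gaussian Vectors]
A random vector $Y$ is \emph{$s$-sub-Gaussian} if $\E\exp(\ip Yz^2/s^2)\le2$ for every unit vector $z$.
\end{definition}

The least such $s$ is a norm of $Y$. By Jensen's inequality, conditioning on an event of probability at least $1/2$ increases it by a factor of at most $\sqrt2$. We use the following known results.

\begin{lemma}[{\cite[Sections 2.6, 5.1, 5.2, 8.5, 8.6]{versh}}]\label{lm:std}
(a) Centring changes the sub-Gaussian parameter $s$ to at most $Cs$. A sum of independent centred $s_j$-sub-Gaussian vectors is $C(\sum_js_j^2)^{1/2}$-sub-Gaussian.

(b) If $h$ is a real $1$-Lipschitz function on the unit sphere of $\R^n$, or on $SO(n)$ with the Frobenius distance, then $h-\E h$ is $C/\sqrt n$-sub-Gaussian under the uniform measure.

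(c) (Talagrand's comparison inequality.) If $Y$ is $s$-sub-Gaussian and $S$ is a bounded set, then
\[
\big(\E\sup_{z\in S}\ip Yz^2\big)^{1/2}\le Cs\,\E\sup_{z\in S}|\ip Gz|.
\]
\end{lemma}

\begin{lemma}[\cite{kls,bizeul}]\label{lm:iso}
Let the uniform distribution on a convex body $K_0\subset\R^n$ have mean $0$ and covariance $I$, and let $\|z\|_{K_0}=\inf\{r>0:z\in rK_0\}$. Then $\mathbb B(0,1)\subseteq K_0$, and
\[
\E\|G\|_{K_0}\le C\sqrt{\log(4n)},\qquad \E\sup_{z\in K_0}\ip Gz\le Cn\sqrt{\log(4n)}.
\]
\end{lemma}

The inclusion is from \cite{kls}. The two inequalities are the Gaussian forms of the isotropic $M$ and $M^\ast$ bounds in \cite{bizeul}. Lemma~\ref{lm:iso} is needed only when the queries must be feasible.

\section{Problems of Interest}\label{sec:prob}
We consider the unconstrained and constrained problems
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}f(x)\qquad\text{and}\qquad\min_{x\in\X}f(x).
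\end{equation}
The set $\X$ is known, closed and convex, and may be unbounded. The first problem is the case $\X=\R^n$. By passing to the affine hull, we may assume that $\X$ has an interior point.

Queries are allowed in a set $\Dm$. Either $\Dm=\R^n$, as in \cite{fs}, or $\Dm=\X$, in which case $f$ need not be defined outside $\X$. The function is $L$-smooth on $\Dm$ and satisfies \eqref{eq:ppl}. A point $x_0\in\X$ with $f(x_0)-f^\ast\le\Delta$ is given.

The $r$th evaluation, made at a point $z\in\Dm$, returns $f(z)+\xi_r$. The sequence $(\xi_r)$ is independent of the algorithm's random seed, and $\E\xi_r^2\le\sigma^2$. As in \cite{acpt}, the errors may be biased and mutually dependent. The exact oracle of \cite{fs} is the case $\sigma=0$.

An algorithm knows $L,l,\Delta$ and $\sigma$. Its queries and its output are arbitrary measurable functions of its seed and the previous answers. Only evaluations of $f$ are counted.

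\section{Main Results}\label{sec:main}
We first prove the lower bound for the unconstrained problem. We then give a scheme that attains it on every feasible set, including $\R^n$.

\subsection{Unconstrained Problem}
The hard function encodes a binary counter with $D\approx\log_2\kappa$ digits, each stored in its own block of coordinates. Every second increment requires a new hidden direction in the first block. Until that direction is found, the answers depend on it only through a bounded linear term.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $0<\chi<1$ in between. Let $D\ge4$ and $n\ge2D$, and put
\[
R_k=(3/2)^k,\qquad T_1=1024,\qquad T_{k+1}=2T_k+12R_k,\qquad T=T_D.
\]
Then $2^{k+9}\le T_k\le C2^k$, $24R_k\le T_k$, and
\begin{equation}\label{eq:Tk}
T_k=T_1+\sum_{1\le j<k}(T_j+12R_j).
\end{equation}
Define
\[
\beta_k(t)=\chi(t/R_k-1),\qquad \phi_k(t)=4\int_0^t\chi(r)\chi(3-r/R_k)\,\mathrm dr.
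\]
Thus $0\le\phi_k\le12R_k$. The derivative $\phi_k'$ is nonnegative, equals $4$ on $[1,2R_k]$, and vanishes outside $(0,3R_k)$.

Split $x=(y_1,\dots,y_D)$ with $y_k\in\R^{d_k}$, where $d_k=d:=\lfloor n/(2D)\rfloor$ for $k\ge2$, so that $d_1\ge n/2$. Write $\rho_k=(1+\|y_k\|^2)^{1/2}$ and $p_k=y_k/\rho_k$.

Consider the complete binary tree with leaves $0,\dots,2^D-1$ and internal nodes $1,\dots,2^D-1$, numbered as follows. Node $i$ has level $k=k(i)$, where $2^{k-1}$ is the largest power of two dividing $i$. Its left subtree has leaves $i-2^{k-1},\dots,i-1$, and its right subtree has leaves $i,\dots,i+2^{k-1}-1$. Give node $i$ a label $q_i\in\R^{d_k}$ with $1/2\le\|q_i\|\le2$, and set
\[
v_i=\frac{q_i}{\|q_i\|},\qquad t_i(x)=\ip{v_i}{y_k}-\frac{\rho_k}2,\qquad \ell_i(x)=256\,(2+\ip{q_i}{p_k})\in[0,T_1].
\]
Put also $\ell_{2^D}=0$.

For a fixed $x$, run a random walk down from the root. At a node $i$ of level $k$, the walk collects the reward $\phi_k(t_i)$. With probability $\beta_k(t_i)$ it then turns right and collects a further $T_k$; otherwise it turns left. At its final leaf $s$ it collects $\ell_{s+1}$. Let $H(x)$ be the expected total reward. By \eqref{eq:Tk},
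\begin{equation}\label{eq:below}
\text{the reward collected strictly below a node of level $k$ lies in }[0,T_k].
\end{equation}
In particular, $0\le H\le3T$. Finally, define
\[
P=\sum_{k=1}^D(\rho_k-T_k)_+^2,\qquad W=P+\sum_{k=1}^D\rho_k,\qquad F=W-H,\qquad f_q=\Theta\circ F,
\]
where
\[
\Theta(r)=\begin{cases}0,&r\le-T/2,\\ 2(r+T/2)^2/T,&-T/2\le r\le-T/4,\\ r+3T/8,&r\ge-T/4.\end{cases}
\]
The next four lemmas hold for every choice of labels.

\begin{lemma}\label{lm:H}
Everywhere, $\|\nabla H\|\le C\sqrt T$ and $\|\nabla^2H\|\le C$.
\end{lemma}
\begin{proof}
Let $w_i(x)$ and $\bar w_s(x)$ be the probabilities of visiting node $i$ and leaf $s$. With $\psi_k=T_k\beta_k+\phi_k$, we have
\[
H=\sum_{k=0}^DV_k,\qquad V_0=\sum_s\bar w_s\ell_{s+1},\qquad V_k=\sum_{k(i)=k}w_i\,\psi_k(t_i)\quad(k\ge1).
\]
At level $k$ we have $\|\nabla t_i\|\le3/2$, $\|\nabla^2t_i\|\le1/(2\rho_k)$ and $\rho_k\ge2t_i$. Hence the gradient and Hessian of $\beta_k(t_i)$ have norms at most $C/R_k$ and $C/R_k^2$. The value, gradient and Hessian of $\psi_k(t_i)$ are bounded by $2T_k$, $CT_k/R_k$ and $C$. Those of $\ell_i$ are bounded by $C$.

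Each $w_i$ is a product of branch probabilities, one for each level above $i$. Apply the product rule and sum over the nodes of level $k$. The two branches at an undifferentiated level sum to one. A level $j$ differentiated once or twice contributes at most $C/R_j$ or $C/R_j^2$. Therefore
\[
\sum_{k(i)=k}\|\nabla w_i\|\le C\sum_{j>k}\frac1{R_j}\le\frac C{R_k},\qquad
\sum_{k(i)=k}\|\nabla^2w_i\|\le C\Big(\sum_{j>k}\frac1{R_j}\Big)^2\le\frac C{R_k^2}.
\]
The same bounds hold for the leaves, with $k=0$. So the first two derivatives of $V_0$ are bounded by $C$.

For $k\ge1$ we get $\|\nabla V_k\|\le CT_k/R_k\le C(4/3)^k$, and these bounds sum to at most $C\sqrt T$. Moreover,
\[
\Big\|\nabla^2V_k-\sum_{k(i)=k}w_i\nabla^2[\psi_k(t_i)]\Big\|\le\frac{CT_k}{R_k^2}\le C(8/9)^k,
\]
which is summable. The subtracted matrix has norm at most $C$ and acts only on block $k$. The sum of these matrices over $k$ is block diagonal, so it also has norm at most $C$.
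\end{proof}

\begin{lemma}\label{lm:grad}
If $F(x)>-T/2$, then $\|\nabla F(x)\|\ge1/4$.
\end{lemma}
\begin{proof}
Let $i$ be a node of level $k$ that is visited with probability one. Abbreviate $v=v_i$, $t=t_i$, $\rho=\rho_k$, $p=p_k$ and $\theta=\ip vp$, so that $t=\rho(\theta-1/2)$.

Among the leaves below $i$, only leaf $i-1$ has a reward that depends on $y_k$. As a function of $y_k$ alone, $H$ therefore equals a constant plus
\[
\phi_k(t)+\beta_k(t)(T_k+H^+)+(1-\beta_k(t))(H^-+\pi\ell_i).
\]
Here $\pi$ is the probability of reaching leaf $i-1$ after a left turn at $i$. The numbers $\pi$ and $H^\pm\ge0$ do not depend on $y_k$, and $H^-+\pi\ell_i\le T_k$ by \eqref{eq:below}. It follows that
\[
\Gamma:=\nabla_{y_k}F=\lambda p-a(v-p/2)-b(v-\theta p)/\rho,
\]
where
\begin{align*}
\lambda&=1+2(\rho-T_k)_+,\qquad b=256(1-\beta_k(t))\pi\|q_i\|\in[0,512],\\
a&=\phi_k'(t)+\beta_k'(t)(T_k+H^+-H^--\pi\ell_i)\ge\phi'_k(t)\ge0.
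\end{align*}
The components of $\Gamma$ along $v$ and orthogonal to $v$ satisfy
\[
\ip\Gamma v=\lambda\theta-a\Big(1-\frac\theta2\Big)-\frac{b(1-\theta^2)}\rho,\qquad
\|\Gamma_\perp\|=\Big|\lambda+\frac a2+\frac{b\theta}\rho\Big|\sqrt{1-\rho^{-2}-\theta^2}.
\]
In particular,
\begin{equation}\label{eq:side}
\rho>4\ \text{ and }\ 0\le\theta<3/4\quad\Longrightarrow\quad\|\Gamma\|\ge\sqrt6/4.
\end{equation}

We claim that $\|\Gamma\|\ge1/4$ whenever
\begin{equation}\label{eq:alt}
1\le t\le2R_k,\qquad\text{or}\qquad t<1\ \text{ and }\ b\ge128.
\end{equation}
Suppose first that $\rho\le4$ or $\theta\ge3/4$. Then $\rho\le\max\{4,4t\}\le T_k$, so $\lambda=1$. Since $1-\theta^2\ge\rho^{-2}$, we have $\ip\Gamma v\le1-a/2-b/\rho^3$. The first alternative in \eqref{eq:alt} gives $a\ge4$, and the second gives $b/\rho^3\ge2$. In both cases $\ip\Gamma v\le-1$.

By \eqref{eq:side}, the only remaining case is $\rho>4$ and $\theta<0$. Then $t<0$, so $b\ge128$. If $\theta\le-1/4$ or $\rho\le256$, then $\ip\Gamma v\le\theta-128(1-\theta^2)/\rho\le-1/4$. Otherwise $b\theta/\rho\ge-1/2$, and $\|\Gamma_\perp\|\ge\frac12\sqrt{7/8}$. This proves the claim.

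Now follow the walk from the root for as long as its turns are deterministic. There are three possibilities.

If it meets a node with $0<\beta_k(t)<1$, then $R_k<t<2R_k$, and \eqref{eq:alt} holds at that node.

If it ends surely at a leaf $s<2^D-1$, take $i=s+1$. The walk turned left at this node, so $t\le R_k$. Also $\pi=1$, so $b\ge128$. Again \eqref{eq:alt} holds.

Otherwise the walk always turns right. At every level we then have $t\ge2R_k$, $\rho>4$, $\theta>1/2$, $b=0$ and $a=\phi_k'(t)$. Suppose that $\|\nabla F\|<1/4$. Then $\theta\ge3/4$ by \eqref{eq:side}. Also $t<3R_k$, because otherwise $\Gamma=\lambda p$ has norm greater than $1/2$. Hence $\rho_k\le4t\le T_k/2$ for every $k$. This gives $F\le\sum_k(T_k/2-T_k)\le-T/2$, contrary to the hypothesis.
\end{proof}

\begin{lemma}\label{lm:class}
For some $C_0\ge2$, the function $f_q$ is $C_0$-smooth and PL with constant $1/(C_0T)$. It satisfies $\min f_q=0$ and $f_q(0)\le T$. Moreover, $\|\nabla f_q(x)-2x\|\le B$ for all $x$, where $B$ depends only on $D$.
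\end{lemma}
\begin{proof}
The $k$th block of $\nabla W$ is $(1+2(\rho_k-T_k)_+)p_k$. So $W$ is $4$-smooth and $P\le\|\nabla W\|^2\le2D+8P$. Together with Lemma~\ref{lm:H}, this shows that $F$ is $C$-smooth and
\begin{equation}\label{eq:P}
P-3T\le F\le3T+2P,\qquad\|\nabla F\|^2\le C(T+P),\qquad P\le C(T+\|\nabla F\|^2).
\end{equation}
The function $\Theta'$ takes values in $[0,1]$, is $4/T$-Lipschitz, and is constant on $[-T/4,\infty)$. On $\{F\le0\}$, \eqref{eq:P} gives $\|\nabla F\|^2\le CT$. Hence $\nabla f_q=\Theta'(F)\nabla F$ is $C$-Lipschitz.

The function $F$ is coercive, and $F\le-T/2$ at its minimisers by Lemma~\ref{lm:grad}. Thus $\min f_q=0$. Also $f_q(0)\le D+3T/8\le T$.

The PL inequality is trivial where $F\le-T/2$. Where $-T/2<F\le-T/4$, Lemma~\ref{lm:grad} gives $\|\nabla f_q\|^2\ge\Theta'(F)^2/16=f_q/(2T)$. Where $F\ge-T/4$, that lemma and \eqref{eq:P} give $f_q\le C(T+\|\nabla F\|^2)\le CT\|\nabla f_q\|^2$.

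Finally, $\nabla W(x)-2x$ and $\nabla H$ are bounded in terms of $D$, and $\nabla f_q=\nabla F$ outside the bounded set $\{P\le3T\}$. This gives $B$.
\end{proof}

\begin{lemma}\label{lm:hide}
For each odd $j<2^{D-3}$ there are functions $\alpha_j$ and $h_j$ of $x$, determined by $q_1,\dots,q_{j-1}$, with $\|h_j\|\le256$ and
\[
\big|f_q(x)-\alpha_j(x)-\ip{h_j(x)}{q_j}\big|\le3T\qquad\text{for all }x.
\]
If $t_i(x)\le0$ for all $i\ge j$, then $f_q(x)=\alpha_j(x)+\ip{h_j(x)}{q_j}\ge T/8$.
\end{lemma}
\begin{proof}
Define $H_j$ like $H$, but with $t_i$ replaced by $0$ for every $i\ge j$. At such nodes the modified walk turns left and collects nothing. This happens at the top three levels, so $H_j\le T_{D-2}\le T/4$ by \eqref{eq:below}. Therefore $\Theta(W-H_j)=W-H_j+3T/8\ge T/8$.

A leaf $s\ge1$ is reached only after a right turn at node $s$. The modified walk thus ends at a leaf $s\le j-1$. So $H_j$ involves no label after $q_j$, and it involves $q_j$ only through $\ell_j$ multiplied by the probability of leaf $j-1$. Hence $\Theta(W-H_j)=\alpha_j+\ip{h_j}{q_j}$ with $\alpha_j,h_j$ as stated. Both assertions follow, since $\Theta$ is $1$-Lipschitz, $|H-H_j|\le3T$, and $H=H_j$ wherever $t_i\le0$ for all $i\ge j$.
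\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{th:lower}
There are universal constants $c,C>0$ with the following property. Let $\kappa=L/l\ge C$, $n\ge C\log^2\kappa$ and $\epsilon,\sigma>0$, and let the errors be independent $\mathcal N(0,\sigma^2)$ variables. For every randomised algorithm that makes
\[
N\le c\,\frac{n^2\kappa^3\sigma^2}{\epsilon^2}
\]
evaluations, there is an $L$-smooth function on $\R^n$, with PL constant $l$ and $f(0)-f^\ast\le16\epsilon$, for which the output $\hat x$ satisfies $f(\hat x)-f^\ast\ge2\epsilon$ with probability at least $5/8$. In particular, $\E f(\hat x)-f^\ast>\epsilon$.
\end{theorem}
\begin{proof}
Choose the largest $D$ with $C_0^2T_D\le\kappa$. Then $4\le D\le\log_2\kappa$ and $T\ge c\kappa$. Put $\gamma=16\epsilon/T$ and
\[
f(x)=\gamma f_q\big(x\sqrt{L/(C_0\gamma)}\big).
\]
By Lemma~\ref{lm:class}, $f$ belongs to the required class. Evaluating $f$ is equivalent to evaluating $f_q$ with noise level $\tau=\sigma/\gamma$. It therefore suffices to show the following for a small $c_0\le1$: if $N\le c_0Tn^2\tau^2$, then for some $q$ the output satisfies $f_q(\hat x)\ge T/8$ with probability at least $5/8$.

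Draw independent vectors $z_i\sim\mathcal N(0,I/d_{k(i)})$. Let $q_i$ be the positive multiple of $z_i$ whose norm is $\|z_i\|$ clipped to $[1/2,2]$.

\emph{An auxiliary oracle.} This oracle passes through the $2^{D-4}$ stages $j=1,3,\dots,2^{D-3}-1$. In stage $j$, it answers a query $x$ with
\[
\alpha_j(x)+\ip{h_j(x)}{z_j}+\xi,\qquad\xi\sim\mathcal N(0,\tau^2).
\]
It then computes the conditional mean of $z_j$, given the seed, all answers so far, and $z_1,\dots,z_{j-1}$. If this mean has norm greater than $1/8$, the stage ends. Once all stages have ended, the oracle is \emph{finished}, and it answers with $f_q(x)+\xi$.

Let $j$ be the stage in force after $r$ answers. Let $\mathcal G_r$ be generated by the seed, these answers, the stages so far, and the $z_i$ with $i<j$. While the oracle is unfinished, the following hold conditionally on $\mathcal G_r$:
\begin{itemize}
\item the $z_i$ with $i\ge j$ are independent, and those with $i>j$ have their prior laws;
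\item $z_j\sim\mathcal N(\bar z_r,S_r)$, where $\|\bar z_r\|\le1/8$ and $S_r\preceq I/d_1$.
\end{itemize}
This follows by induction. The next query and the values of $\alpha_j$ and $h_j$ there are $\mathcal G_r$-measurable, so the next answer is a linear Gaussian observation of $z_j$ alone. The decision to end the stage depends only on $\mathcal G_r$ and that answer. If the stage ends, revealing $z_j$ and $z_{j+1}$ does not change the laws of the later vectors, and the new mean is $\bar z_{r+1}=0$.

\emph{The stages are slow.} Write $h$ for the value of $h_j$ at the next query. Let $\bar z^+$ be the updated mean of $z_j$, before any change of stage. The Gaussian conditioning formula gives
\[
\E\big[\|\bar z^+\|^2\mid\mathcal G_r\big]=\|\bar z_r\|^2+\frac{\|S_rh\|^2}{\tau^2+h^\top S_rh}\le\|\bar z_r\|^2+\frac{256^2}{d_1^2\tau^2}.
\]
Set $\bar z_r=0$ once the oracle is finished. Consider $\|\bar z_r\|^2$ plus $1/64$ times the number of completed stages. This quantity starts at zero, and its expectation grows by at most $C/(n^2\tau^2)$ per query. By Markov's inequality, for $c_0$ small enough,
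\begin{equation}\label{eq:fin}
\Pr(\text{finished after $N$ answers})\le\frac{CN}{2^Dn^2\tau^2}\le\frac18.
\end{equation}

\emph{The two oracles are close.} Regard $\hat x$ as query number $N+1$. For $0\le r\le N$, let $\mathcal B_r$ be the event that the oracle is unfinished after $r$ answers and at least one of the following occurs: some $\|z_i\|$ lies outside $[1/2,2]$, or $t_i>0$ at query $r+1$ for some $i\ge j$.

By Gaussian concentration, the first possibility has probability at most $CTe^{-cd}$. If all norms lie in $[1/2,2]$, then $t_i>0$ implies $\ip{z_i}{p_{k(i)}}>1/4$. Given $\mathcal G_r$, this inner product is Gaussian with mean at most $1/8$ and variance at most $1/d$. It exceeds $1/4$ with probability at most $e^{-d/128}$. A union bound yields
\begin{equation}\label{eq:bad}
\Pr(\mathcal B_r)\le CTe^{-cd}.
\end{equation}

Outside $\mathcal B_r$, the auxiliary and true oracles have the same noiseless answer to query $r+1$, by Lemma~\ref{lm:hide}. These answers always differ by at most $3T+256(2+\max_i\|z_i\|)$. This bound has fourth moment at most $CT^4$, since $\E\|z_i\|^4\le3$.

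Let $\mathbb P_{\rm aux}$ and $\mathbb P_{\rm true}$ be the joint laws of $(z_i)$, the seed and the $N$ answers under the two oracles. The chain rule for relative entropy, the Cauchy--Schwarz inequality and \eqref{eq:bad} give
\[
\mathrm{KL}(\mathbb P_{\rm aux}\|\mathbb P_{\rm true})\le\frac{CNT^2}{\tau^2}\big(Te^{-cd}\big)^{1/2}\le Cn^2T^4e^{-cd/2}.
\]
Recall that $T\le C2^D$ and $d\ge n/(4D)$. If $n\ge C'D^2$ with $C'\ge1$, then $d\ge\frac14\sqrt{C'}\max\{\sqrt n,D\}$. For a large enough universal $C'$, the relative entropy is therefore at most $1/32$, and $\Pr(\mathcal B_N)\le1/8$.

By \eqref{eq:fin} and Lemma~\ref{lm:hide}, $f_q(\hat x)\ge T/8$ has probability at least $3/4$ under $\mathbb P_{\rm aux}$. By Pinsker's inequality, it has probability at least $5/8$ under $\mathbb P_{\rm true}$. The same bound then holds for at least one fixed $q$.
\end{proof}

\begin{rem}[Stationary Points]
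Where $f_q\ge T/8$, Lemma~\ref{lm:grad} gives $\|\nabla f_q\|\ge1/4$. In the proof, take instead $\gamma=64C_0\eta^2/L$ and the largest $D$ with $\gamma T_D\le\Delta$. It follows that achieving $\E\|\nabla f(\hat x)\|\le\eta$ on $L$-smooth functions with initial gap at most $\Delta$ needs $\Omega(n^2\sigma^2L^3\Delta/\eta^6)$ evaluations, provided that $L\Delta/\eta^2\ge C$ and $n\ge C\log^2(L\Delta/\eta^2)$. In this range, the rate $(n^2/N)^{1/3}$ for the squared gradient in \cite{acpt} is thus optimal as well.
\end{rem}

\subsection{Constrained Problem}
A projected step uses the gradient only along feasible displacements. For $x\in\X$ and a radius $\mu>0$, we therefore measure the estimation error by
\[
|\zeta|_K=\sup_{z\in K}|\ip\zeta{z-x}|\le\mu\|\zeta\|,\qquad K=\X\cap\mathbb B(x,\mu).
\]
The queries lie on an ellipsoid, given by a centre $\bar x$ and a symmetric positive definite matrix $A$. If $\Dm=\R^n$, set
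\begin{equation}\label{eq:A1}
\Lambda=1,\qquad\bar x=x,\qquad A=\mu I.
\end{equation}
Otherwise, let $\bar x$ and $\Sigma$ be the mean and covariance of the uniform distribution on $K$, and set
\begin{equation}\label{eq:A2}
\Lambda=\log(4n),\qquad A^{-2}=\frac{C_1^2\Lambda}n\,\Sigma^{-1}+\frac{\Lambda^2}{\mu^2}\,I,
\end{equation}
with $C_1$ large. Call an orthogonal matrix \emph{admissible} if $\bar x\pm Au\in\Dm$ for each of its columns $u$.

Draw $m$ independent uniform orthogonal matrices $U_1,\dots,U_m$, each conditioned on being admissible. This requires no evaluation of $f$. Write $u_{ji}$ for the $i$th column of $U_j$, and $\tilde f$ for a noisy evaluation. The random oracle is
\begin{equation}\label{eq:g}
g_{\mu,m}(x)=\frac1m\sum_{j=1}^m\sum_{i=1}^n\frac{\tilde f(\bar x+Au_{ji})-\tilde f(\bar x-Au_{ji})}2\,A^{-1}u_{ji}.
\end{equation}
It uses $2nm$ evaluations, all in $\Dm$.

\begin{algorithm}[ht]
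\caption{Projected descent with ellipsoidal differences}\label{alg}
\begin{algorithmic}[1]
\State Input: $x_0$, radii $(\mu_k)$, batch sizes $(m_k)$, number of steps $\bar k$
\For{$k=0,\dots,\bar k-1$}
\State Compute $g_k=g_{\mu_k,m_k}(x_k)$ from \eqref{eq:g}, with fresh matrices
\State $x_{k+1}=\mathrm{Proj}_\X\big(x_k-g_k/(2L)\big)$
\EndFor
\State return $x_{\bar k}$
\end{algorithmic}
\end{algorithm}

Two lemmas describe the ellipsoid and the accuracy of the oracle.

\begin{lemma}\label{lm:ell}
We have $\|A\|\le\mu/\Lambda$ and $\E|A^{-1}G|_K\le C\Lambda\sqrt n$. A uniform orthogonal matrix is admissible with probability at least $1/2$.
\end{lemma}
\begin{proof}
All claims are immediate for \eqref{eq:A1}, and the first is immediate for \eqref{eq:A2}. In the latter case, apply Lemma~\ref{lm:iso} to $K_0=\Sigma^{-1/2}(K-\bar x)$. The vector $A^{-1}G$ has the law of $C_1\sqrt{\Lambda/n}\,\Sigma^{-1/2}G+(\Lambda/\mu)G'$, where $G'$ is an independent copy of $G$. Since $x\in K$,
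\[
\E|\Sigma^{-1/2}G|_K\le2\,\E\sup_{z\in K_0}\ip Gz\le Cn\sqrt\Lambda,\qquad\E|G'|_K\le\mu\sqrt n.
\]
This proves the second claim.

By \eqref{eq:A2}, $M=\Sigma^{-1/2}A$ has norm at most $s=\sqrt{n/\Lambda}/C_1$. Because $\mathbb B(0,1)\subseteq K_0$, the function $u\mapsto\|Mu\|_{K_0}$ is $s$-Lipschitz. Jensen's inequality gives $\E\|MG\|_{K_0}\le s\,\E\|G\|_{K_0}$. The mean of this function on the unit sphere is therefore at most $C/C_1\le1/2$. For a uniform unit vector $u$ and large $C_1$, Lemma~\ref{lm:std}(b) now gives
\[
\Pr(\bar x+Au\notin K)=\Pr(\|Mu\|_{K_0}>1)\le2e^{-cC_1^2\Lambda}\le\frac1{4n}.
\]
A union bound over the $2n$ points completes the proof.
\end{proof}

\begin{lemma}\label{lm:var}
At every step of Algorithm~\ref{alg}, with $K=\X\cap\mathbb B(x_k,\mu_k)$,
\[
\E|g_k-\nabla f(x_k)|_K^2\le C\big(L^2\mu_k^4+\Lambda^2n\sigma^2/m_k\big).
\]
\end{lemma}
\begin{proof}
Condition on the whole noise sequence and on the matrices of the earlier steps, and drop the index $k$. The remainder $e(z)=f(z)-f(x)-\ip{\nabla f(x)}{z-x}$ is $2L\mu$-Lipschitz on $\Dm\cap\mathbb B(x,2\mu)$, which contains all the queries. Extend it to $\R^n$ by composing with the projection onto that set.

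The function $\varphi(u)=\frac12[e(\bar x+Au)-e(\bar x-Au)]$ is odd and $2L\mu^2/\Lambda$-Lipschitz. For an orthogonal matrix $U$ with columns $u_i$, put $Z(U)=\sum_i\varphi(u_i)u_i$. Let $\bar Z$ be the mean of $Z$ under the unconditioned uniform law. Since $\sum_iu_iu_i^\top=I$, the oracle reproduces the linear part of $f$ exactly:
\[
g-\nabla f(x)=A^{-1}\bar Z+A^{-1}Y,\qquad Y=\frac1m\sum_j\big(Z(U_j)-\bar Z\big)+\frac1m\sum_jU_j\eta_j.
\]
Here $\eta_j\in\R^n$ lists the half-differences of the errors in batch $j$. Unconditionally, $\E\|\eta_j\|^2\le n\sigma^2$.

By Lemma~\ref{lm:frame} in the appendix, $\bar Z$ is an average of $\nabla\varphi$. Hence $A^{-1}\bar Z$ is an average of $\nabla e$, and $|A^{-1}\bar Z|_K\le2L\mu^2$.

By the same lemma, each $Z(U_j)-\bar Z$ is $CL\mu^2/(\Lambda\sqrt n)$-sub-Gaussian. By Lemma~\ref{lm:std}(b), each $U_j\eta_j$ is $C\|\eta_j\|/\sqrt n$-sub-Gaussian. In both statements, conditioning on admissibility changes only the constant, by Lemma~\ref{lm:ell}. The vectors $U_j\eta_j$ are independent. They are centred, because $U$ is admissible exactly when $-U$ is. The triangle inequality and Lemma~\ref{lm:std}(a) show that $Y$ is $s$-sub-Gaussian with
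\[
s^2=\frac Cn\Big(\frac{L^2\mu^4}{\Lambda^2}+\frac1{m^2}\sum_j\|\eta_j\|^2\Big).
\]
Lemma~\ref{lm:std}(c) with $S=A^{-1}(K-x)$, together with Lemma~\ref{lm:ell}, bounds the conditional mean of $|A^{-1}Y|_K^2$ by $Cs^2\Lambda^2n$. Taking expectations proves the claim.
\end{proof}

\begin{theorem}\label{th:upper}
Consider either problem in \eqref{eq:prob}. Let $\Lambda=1$ if $\Dm=\R^n$, and $\Lambda=\log(4n)$ otherwise. For deterministic $\mu_k>0$ and integers $m_k\ge1$, the values $\Phi_k=\E f(x_k)$ of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:rec}
\Phi_{k+1}-f^\ast\le\Big(1-\frac1{3\kappa}\Big)(\Phi_k-f^\ast)+C_2\Big(L\mu_k^2+\frac{\Lambda^2n\sigma^2}{m_kL\mu_k^2}\Big).
\end{equation}
In particular, choose
\[
\Delta_k=\Big(1-\frac1{6\kappa}\Big)^k\Delta,\qquad L\mu_k^2=\frac{\Delta_k}{12C_2\kappa},\qquad m_k=1+\Big\lfloor\frac{\Lambda^2n\sigma^2}{L^2\mu_k^4}\Big\rfloor.
\]
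Then $\Phi_k-f^\ast\le\Delta_k$ for all $k$, and any expected accuracy $0<\epsilon\le\Delta/2$ is reached with at most
\begin{equation}\label{eq:count}
C\Big(n\kappa\log\frac\Delta\epsilon+\Lambda^2\,\frac{n^2\kappa^3\sigma^2}{\epsilon^2}\Big)
\end{equation}
evaluations.
\end{theorem}
\begin{proof}
Fix a step and drop its index. Put $\zeta=g-\nabla f(x)$ and $\omega=|\zeta|_K^2/(2L\mu^2)+L\mu^2/2$. If $x+\delta\in\X$, then convexity of $\X$ and Young's inequality give
\begin{equation}\label{eq:young}
|\ip\zeta\delta|\le|\zeta|_K\max\{1,\|\delta\|/\mu\}\le\omega+\frac L2\|\delta\|^2.
\end{equation}
The next iterate $x+\delta^+$ minimises $\ip g\delta+L\|\delta\|^2$ subject to $x+\delta\in\X$. Let $x+\delta^\ast$ attain the minimum in \eqref{eq:ppl}, and compare $\delta^+$ with the feasible displacement $\delta^\ast/3$. Smoothness and two applications of \eqref{eq:young} yield
\begin{align*}
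f(x+\delta^+)-f(x)&\le\ip g{\delta^+}+L\|\delta^+\|^2+\omega\\
&\le\ip g{\delta^\ast/3}+L\|\delta^\ast/3\|^2+\omega\\
&\le\frac13\Big(\ip{\nabla f(x)}{\delta^\ast}+\frac L2\|\delta^\ast\|^2\Big)+2\omega
\le-\frac{f(x)-f^\ast}{3\kappa}+2\omega.
\end{align*}
Taking expectations and using Lemma~\ref{lm:var} proves \eqref{eq:rec}.

With the stated parameters, the last term of \eqref{eq:rec} is at most $\Delta_k/(6\kappa)$. Hence $\Phi_k-f^\ast\le\Delta_k$ by induction. Let $\bar k$ be the first index with $\Delta_{\bar k}\le\epsilon$. Then $\bar k\le1+6\kappa\log(\Delta/\epsilon)$ and $\sum_{k<\bar k}\Delta_k^{-2}\le6\kappa/\epsilon^2$. The number of evaluations is
\[
2n\sum_{k<\bar k}m_k\le2n\bar k+C\Lambda^2n^2\kappa^2\sigma^2\sum_{k<\bar k}\Delta_k^{-2},
\]
which is bounded by \eqref{eq:count}.
\end{proof}

\begin{corollary}[Minimax Complexity]\label{cor}
Let $\kappa\ge C$, $n\ge C\log^2\kappa$, $\Delta\ge16\epsilon$ and $\epsilon^2\log(\Delta/\epsilon)\le n\kappa^2\sigma^2$. The least number of evaluations that guarantees $\E f(\hat x)-f^\ast\le\epsilon$ for the unconstrained problem lies between two universal multiples of
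\[
n^2\kappa^3\sigma^2/\epsilon^2.
\]
The same holds for the constrained problem with $\Dm=\R^n$, in the worst case over closed convex sets or over compact convex sets. For $\Dm=\X$ it holds up to a factor $\log^2(4n)$.
\end{corollary}
\begin{proof}
Under these hypotheses the second term of \eqref{eq:count} dominates. It remains to transfer Theorem~\ref{th:lower} to a compact set. By Lemma~\ref{lm:class},
\[
\|x-\nabla f_q(x)/C_0\|\le(1-2/C_0)\|x\|+B/C_0.
\]
The gradient step thus maps $\mathbb B(0,B/2)$ into itself. This ball does not depend on $q$, and it contains every minimiser of $f_q$. On it, \eqref{eq:ppl} coincides with the PL inequality. After rescaling, the functions of Theorem~\ref{th:lower} are therefore valid instances on one known ball. Restricting the queries to that ball cannot help an algorithm.
\end{proof}

For every fixed $\sigma>0$, the hypotheses on $\epsilon$ hold once $\epsilon$ is small enough.

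\begin{rem}[Comparison and Solution Error Bound]
For $\sigma=0$, $m_k=1$ and a constant radius $\mu$, \eqref{eq:rec} gives
\[
\Phi_k-f^\ast\le e^{-k/(3\kappa)}\Delta+3C_2\kappa L\mu^2.
\]
A Gaussian smoothing parameter $\mu_0$ corresponds to the radius $\mu=\mu_0\sqrt n$. The residual is then $\mathcal O(\kappa Ln\mu_0^2)$, compared with $\mathcal O(\kappa Ln^3\mu_0^2)$ in \cite[Theorem~1]{fs}. The diameter and variance terms of \cite[Theorem~2]{fs} are absent. We do not claim the noiseless count $\mathcal O(n\kappa\log(\Delta/\epsilon))$ as new, since it also follows from \cite{karimi} with accurate finite differences. The contribution of Theorem~\ref{th:upper} is the optimal noise term under arbitrary convex constraints.
\end{rem}

\section{Illustrative Examples}\label{sec:ex}
Two scenarios are worked out analytically; no simulations are reported.

\paragraph*{Scenario 1} Let $f(x)=\|Mx-y\|^2$ on $\R^n$, where $M\ne0$ may be rank deficient. Then $\kappa$ is the squared ratio of the largest to the smallest nonzero singular value of $M$. By \eqref{eq:count}, the noiseless order $n\kappa\log(\Delta/\epsilon)$ is retained as long as $\sigma\le\epsilon/(\kappa\sqrt n)$. Theorem~\ref{th:lower} concerns the whole PL class and does not exclude faster methods for quadratics.

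\paragraph*{Scenario 2} Let $f(x)=\frac12\|x+a\|^2$ on $[0,1]^n$, where $a$ has nonnegative entries, and let $\sigma=0$. Here $L=l=1$, and the minimiser is $0$. At every feasible point, the standard Gaussian oracle has variance at least $(n+1)\|x+a\|^2\ge(n+1)\|a\|^2$. The residual in \cite[Theorem~2]{fs} is therefore at least $(n+1)\|a\|^2$, for any smoothing parameter and any number of iterations. Algorithm~\ref{alg} uses $\mathcal O(n\log(\Delta/\epsilon))$ feasible evaluations. The same count holds on the nonnegative orthant.

\section{Conclusion and Future Research Directions}\label{sec:conc}
The noise-dominated complexity of minimising smooth PL and proximal PL functions from function values was shown to be of order $n^2\kappa^3\sigma^2/\epsilon^2$. One projected scheme attains this order on all closed convex sets and converges linearly when the values are exact. Three points are not settled here. The lower bound addresses only the second term of \eqref{eq:count}. It requires $n\ge C\log^2\kappa$. Finally, the bounds for feasible queries differ by a factor $\log^2(4n)$.

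\appendix
\subsection{Auxiliary Lemma}
\begin{lemma}\label{lm:frame}
Let $\varphi:\R^n\to\R$ be odd and $1$-Lipschitz. Let $U$ be a uniform orthogonal matrix with columns $u_i$, and put $Z=\sum_i\varphi(u_i)u_i$. Then $\E Z$ is the average of $\nabla\varphi$ over $\mathbb B(0,1)$, and $Z-\E Z$ is $C/\sqrt n$-sub-Gaussian.
\end{lemma}
\begin{proof}
We have $\E Z=n\E[\varphi(u_1)u_1]$, so the first claim is the divergence theorem. For $n=1$, $Z$ is constant. Let $n\ge2$. Changing the sign of a column does not change $Z$, so we may take $U$ uniform on $SO(n)$.

The map $\Psi(U)=(\varphi(u_1),\dots,\varphi(u_n))$ is $1$-Lipschitz, and $Z=U\Psi$. Each $\varphi(u_i)$ is centred, so Lemma~\ref{lm:std}(b) gives $\E\|\Psi\|^2\le C_3^2$. Put $Z'=U\,\mathrm{Proj}_{\mathbb B(0,C_3)}(\Psi)$. This is a $(1+C_3)$-Lipschitz function of $U$, and hence $Z'-\E Z'$ is $C/\sqrt n$-sub-Gaussian. Also,
\[
\|Z-Z'\|=(\|\Psi\|-C_3)_+\le\big|\|\Psi\|-\E\|\Psi\|\big|.
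\]
By Lemma~\ref{lm:std}(b), $Z-Z'$ is therefore $C/\sqrt n$-sub-Gaussian too. Centring it and adding $Z'-\E Z'$ proves the second claim.
\end{proof}

\end{document}
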